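\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eo}{\mathbf{e}_1}
\newcommand{\asy}[1]{\|#1\|_{\mathrm{a}}}

\begin{document}

\title{Exact Limits on the Coupling to the Zero Dynamics in Semi-Global Optimal Output Consensus of Agents That Are Minimum Phase at Every Set Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liu, Wang and Ji solved the semi-global optimal output consensus problem over unbalanced digraphs for nonlinear agents whose internal dynamics are driven by the output alone. This note determines how far that restriction can be lifted. The internal dynamics are driven by the signals $p(d/dt)y$, where $p$ ranges over a nonzero space $\cP$ of polynomials of degree below the relative degree. The zero dynamics are assumed globally asymptotically and locally exponentially stable at every constant set point. Under the usual conditions on the costs, the graph and the disturbances, the problem is solvable for all such agents if and only if $\cP$ is spanned by one polynomial with no zero in the open right half-plane, by one polynomial with no zero at the origin, or by $q(\lambda)$ and $\lambda q(\lambda)$, where $q$ has both properties. In these cases a time-invariant output feedback that is linear apart from saturations suffices. For every other $\cP$ we construct an agent without uncertainty, and an open set of initial states from which no input keeps it bounded. In particular, the pair $(y,\dot y)$ is always allowed, while $(y,\ddot y)$ and $(\dot y,\ddot y)$ are not.
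\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} optimal output consensus (DOOC) asks a network of dynamical agents to bring all outputs to the minimizer of a sum of costs, each of which is known to one agent only. The usual solution has two layers: a coordinator computes the minimizer, and each agent tracks the result \cite{TDH}. For nonlinear agents, the second layer must also keep an unmeasured internal state bounded. This is commonly secured by assuming input-to-state stability (ISS), both in DOOC \cite{TW} and in recent work on feedback optimization \cite{He}. Zhang, Liu, Wang and Ji \cite{ZLWJ} replaced ISS by global asymptotic and local exponential stability of the zero dynamics, and obtained a semi-global output feedback solution over unbalanced digraphs. In their model the internal state is driven by the output alone. In a general normal form it is driven by the derivatives of the output as well.

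For the stabilization of one equilibrium, these derivatives are a well-known obstacle. Sussmann \cite{Sus} and Sussmann and Kokotovi\'c \cite{SK} showed that their peaking can make the internal state escape. Teel \cite{Teel} and Lin and Saberi \cite{LS95} showed that one state of an integrator chain may drive the internal dynamics. More generally, one linear output may do so if its zeros lie in the closed left half-plane; see \cite{LinBook}, and \cite{Lin19} for a later development. Zeros in the open right half-plane can destroy semi-global stabilizability, as shown by Braslavsky and Middleton \cite{BM}; see also \cite{SAT}.

DOOC differs from stabilization in one respect that changes the answer. No agent knows the minimizer in advance, so it is natural to impose the minimum-phase hypothesis at every set point, as is done in \cite{TW}. An agent can then stop wherever it is and move on slowly. It can also jump between constant values of the driving signal. This note finds all linear couplings that can be tolerated under this hypothesis when no growth condition is placed on the nonlinearities. Its contributions are the following.

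1) The result of \cite{ZLWJ} is extended to three types of coupling, for agents that are minimum phase at every set point. The first is the classical type above. The second has two independent driving signals, and includes every normal form of relative degree two. The third has one driving signal, with a nonzero static gain and arbitrary right half-plane zeros. The last two types cannot be handled in general if the zero dynamics are stable only at the target (Remark~\ref{rem:target}).

2) For every other coupling, an agent is constructed that no input can keep bounded. Two of the three constructions adapt the mechanisms of \cite{Sus,SK,BM}. The third appears to be new. It hides a differentiator in the internal dynamics, and it rules out couplings such as $(y,\ddot y)$.

3) Together these give a necessary and sufficient algebraic condition for solvability over the whole agent class. Whenever the condition holds, a saturated linear time-invariant tracking controller is enough. Its gains depend on the network only through a bound on the minimizer.

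Section~\ref{sec:pre} states the problem, and Section~\ref{sec:main} proves the classification. Section~\ref{sec:ex} gives an example with a lower bound on the settling time, and Section~\ref{sec:con} concludes.

\textit{Notations}: $\|\cdot\|$ is the Euclidean or induced norm, and $\asy{\phi}=\limsup_{t\to\infty}\|\phi(t)\|$. The $k$th unit vector is $\mathbf{e}_k$, and $\col$ stacks vectors. The saturation $\beta_\delta$ clips each component to $[-\delta,\delta]$. Vectors of dimension zero are allowed and are called void. The letter $\kappa$ denotes positive constants that may change from line to line.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Integrator Chains}

For $x\in\RR^n$ and a polynomial $p(\lambda)=\sum_{k<n}p_k\lambda^k$, write $p[x]=\sum_{k<n}p_kx_{k+1}$. Along the chain $\dot x_k=x_{k+1}$, $k<n$, this is the signal $p(d/dt)x_1$. Its derivative is $(\lambda p)[x]$ if $\deg p\le n-2$. If $p$ is monic of degree $d\le n-1$, then $\xi=\col(x_1,\dots,x_d)$ satisfies
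\begin{equation}\label{eq:xi}
\dot\xi=A_p\xi+B\,p[x].
\end{equation}
Here $A_p$ is the companion matrix of $p$ and $B$ is the last unit vector, so $(A_p,B)$ is controllable. We call $p$ \emph{weakly Hurwitz} if it has no zero with positive real part. The following low-gain property is due to Lin and Saberi.

\begin{lemma}[\cite{LS93,LinBook}]\label{lem:low}
If $p$ is monic and weakly Hurwitz, then for every $\gamma>0$ there is a row $G_0$ such that $A_p+BG_0$ is Hurwitz and $\|G_0e^{(A_p+BG_0)t}\|\le\gamma$ for all $t\ge0$.
\end{lemma}

\subsection{Problem Formulation}

The agents $i=1,\dots,N$ communicate over a digraph with weights $a_{ij}\ge0$, which need not be balanced. They obey
\begin{equation}\label{eq:agent}
\begin{aligned}
\dot z_i&=f_{i0}(z_i,C_ix_i,v,w),\\
\dot x_{ik}&=x_{i(k+1)},\qquad k=1,\dots,n_i-1,\\
\dot x_{in_i}&=f_{i1}(z_i,x_i,v,w)+b_i(w)u_i,\qquad y_i=x_{i1}.
\end{aligned}
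\end{equation}
The functions $f_{i0}$, $f_{i1}$ and $b_i>0$ are smooth. The constant parameter $w$ is unknown, and the disturbance satisfies $\dot v=Sv$. The matrix $C_i\neq0$ has $n_i$ columns. Each component of $C_ix_i$ equals $p[x_i]$ for some polynomial $p$, and the span $\cP_i$ of these polynomials is the \emph{coupling space} of agent $i$. The model of \cite{ZLWJ} has $\cP_i=\spn\{1\}$.

Agent $i$ knows a cost $c_i:\RR\to\RR$, and $s^\star$ denotes the minimizer of $\sum_ic_i$.

\begin{assumption}\label{as:net}
The digraph is strongly connected. Each $c_i$ is strongly convex and has a globally Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:exo}
The eigenvalues of $S$ are semisimple and lie on the imaginary axis. The pair $(v(0),w)$ lies in a known nonempty compact set $\mathbb V\times\mathbb W$, where $\mathbb V$ is invariant under $\dot v=Sv$.
\end{assumption}

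\begin{assumption}\label{as:reg}
There is a smooth function $z_i^\star(s,v,w)$ with
\[
\frac{\partial z_i^\star}{\partial v}Sv=f_{i0}(z_i^\star,sC_i\eo,v,w)\qquad\text{for all }s,v,w.
\]
The input $u_i^\star(s,v,w)=-f_{i1}(z_i^\star,s\eo,v,w)/b_i(w)$ is a polynomial in $v$, of degree bounded independently of $(s,w)$.
\end{assumption}

\begin{assumption}\label{as:mp}
For every $s\in\RR$ and $\varrho>0$ there are $\kappa,a>0$ such that, along $\dot z_i=f_{i0}(z_i,sC_i\eo,v,w)$, the error $\bar z_i=z_i-z_i^\star(s,v,w)$ satisfies
\[
\|\bar z_i(t)\|\le \kappa e^{-at}\|\bar z_i(0)\|,\qquad t\ge0,
\]
whenever $\|\bar z_i(0)\|\le\varrho$ and $(v(0),w)\in\mathbb V\times\mathbb W$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:mp} says that at each set point the zero dynamics are globally asymptotically and locally exponentially stable, uniformly in $(v(0),w)$. It requires neither ISS nor a Lyapunov function common to different set points. In \cite{ZLWJ}, the polynomial and stability conditions are written around the steady state at $s^\star$. Here they are imposed at every value that $s^\star$ might take. Remark~\ref{rem:target} shows that this difference matters.
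\end{remark}

\begin{problem}\label{prob}
Given $R>0$ with $|s^\star|\le R$, find a distributed coordinator with a prescribed initial state, and for each agent a tracking controller driven by $y_i$ and by the local coordinator signal, with the following property. If the joint initial state of each agent and its tracking controller has norm at most $R$, and $(v(0),w)\in\mathbb V\times\mathbb W$, then all states are bounded on $[0,\infty)$ and $y_i(t)\to s^\star$ for every $i$.
\end{problem}

\begin{definition}\label{def:adm}
A coupling space $\cP$ is \emph{admissible} if it is of one of the following types.
\begin{itemize}
\item[(A)] $\cP=\spn\{p\}$, where $p$ is weakly Hurwitz.
\item[(B)] $\cP=\spn\{q,\lambda q\}$, where $q$ is weakly Hurwitz and $q(0)\ne0$.
\item[(C)] $\cP=\spn\{p\}$, where $p$ is not weakly Hurwitz and $p(0)\ne0$.
\end{itemize}
\end{definition}

\section{Main Results}\label{sec:main}

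We first recall two ingredients from \cite{ZLWJ}. We then design a tracking controller for each admissible coupling, and construct a counterexample for each remaining one.

\subsection{Optimal Coordinator and Internal Model}

The coordinator of \cite{ZLWJ} is
\begin{equation}\label{eq:coord}
\begin{aligned}
\dot y_i^r&=-\nabla c_i(y_i^r)/\upsilon_{ii}-\alpha_1\textstyle\sum_ja_{ij}(y_i^r-y_j^r)-\alpha_2\zeta_i,\\
\dot\zeta_i&=\alpha_1\textstyle\sum_ja_{ij}(y_i^r-y_j^r),\qquad
\dot\upsilon_i=-\sum_ja_{ij}(\upsilon_i-\upsilon_j).
\end{aligned}
\end{equation}
We start it from $y_i^r(0)=\zeta_i(0)=0$ and $\upsilon_i(0)=\mathbf e_i\in\RR^N$. Under Assumption~\ref{as:net}, there are $\alpha_1,\alpha_2>0$ for which every $y_i^r$ converges exponentially to $s^\star$ \cite[Theorem~1]{ZLWJ}. The other states are then bounded, since $\dot\zeta_i$ decays exponentially and the entries of $\upsilon_i$ stay in $[0,1]$.

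From now on we treat one agent, drop the index $i$, and put $\omega_0=C\eo$. Under Assumptions~\ref{as:exo} and~\ref{as:reg}, the standard internal model construction \cite{Huang}, \cite[Section~III-A]{ZLWJ} gives a Hurwitz matrix $M$, a column $H$, a row $\Psi$ and a smooth function $\eta^\star(s,v,w)$ such that, for constant $s$,
\begin{equation}\label{eq:im}
\dot\eta^\star=M\eta^\star+Hu^\star,\qquad \Psi\eta^\star=u^\star.
\end{equation}
The three matrices depend only on $S$ and on the degree bound.

\subsection{Tracking Controller Design for Admissible Couplings}

The controller forces the integrator chain to imitate a linear motion that the internal state can tolerate. Let $d$ be the largest degree in $\cP$, and let $d\le k\le n-1$. A \emph{law of length $k$} is a linear system
\begin{equation}\label{eq:law}
\dot\mu=F\chi,\qquad \dot{\bar x}_j=\bar x_{j+1}\ \ (j\le k),\qquad \bar x_{k+1}=G\chi,
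\qquad \chi=\col(\mu,\bar x_1,\dots,\bar x_k),
\end{equation}
where $\mu$ is a possibly void compensator state. Since $C\bar x$ involves only $\bar x_1,\dots,\bar x_{d+1}$, a law determines matrices $\cA,\cC$ with $\dot\chi=\cA\chi$ and $C\bar x=\cC\chi$.

\begin{definition}\label{def:safe}
A pair $(\cA,\cC)$, or a law that produces it, is \emph{$\varrho$-safe} if $\cA$ is Hurwitz and the following holds. For all $|s|,\|\chi(0)\|,\|z(0)\|\le\varrho$ and $(v(0),w)\in\mathbb V\times\mathbb W$, the solution of
\begin{equation}\label{eq:nom}
\dot\chi=\cA\chi,\qquad \dot z=f_0(z,s\omega_0+\cC\chi,v,w)
\end{equation}
exists on $[0,\infty)$ and satisfies $z-z^\star(s,v,w)\to0$.
\end{definition}

By Assumption~\ref{as:mp}, the void pair is $\varrho$-safe for every $\varrho$.

Take a law of length $n-1$. In closed loop we put $\bar x=x-\theta\eo$, where $\theta$ is a filtered reference. We define $\chi$ as in \eqref{eq:law} and set $\vartheta=\bar x_n-G\chi$. Let $\hat\chi$ and $\hat\vartheta$ be the same expressions with $x$ replaced by $\beta_\delta(\tilde x)$. The controller is
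\begin{equation}\label{eq:ctrl}
\begin{aligned}
\dot\theta&=\alpha\big(\beta_R(y^r)-\theta\big),\\
\dot{\tilde x}_k&=\tilde x_{k+1}+\tbinom nk h^k(y-\tilde x_1),\qquad k=1,\dots,n,\quad \tilde x_{n+1}=0,\\
\dot\mu&=F\hat\chi,\qquad \dot\eta=M\eta+Hu,\qquad u=-K\hat\vartheta+\Psi\eta .
\end{aligned}
\end{equation}
The use of saturation with a high-gain observer goes back to Esfandiari and Khalil \cite{EK}; see also \cite{TP}.

\begin{theorem}\label{th:pos}
Let Assumptions~\ref{as:exo}--\ref{as:mp} hold, and let $\cP$ be admissible. For every $R>0$ there are a law of length $n-1$ and constants $\alpha,\delta,K,h>0$ with the following property. Let $y^r$ be any continuous signal with a limit $s^\star\in[-R,R]$. If $\|\col(z,x,\theta,\tilde x,\mu,\eta)(0)\|\le R$ and $(v(0),w)\in\mathbb V\times\mathbb W$, then the solution of \eqref{eq:agent}, \eqref{eq:ctrl} is bounded on $[0,\infty)$ and $y\to s^\star$. For types (A) and (B), $\mu$ is void. For type (C), its dimension may depend on $R$.
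\end{theorem}

The proof uses two lemmas, which are proved in the Appendices. The first says that safety survives a slow drift of the set point and a short bounded transient.

\begin{lemma}\label{lem:rob}
Let Assumptions~\ref{as:exo}--\ref{as:mp} hold, and let $(\cA,\cC)$ be $\varrho$-safe. There are $\varrho_1\ge\varrho$ and $\kappa>0$ such that, for every $E>0$, some $\varepsilon\in(0,1]$ has the following property. Consider on an interval $[0,t_1)$ a solution of
\begin{equation}\label{eq:pert}
\dot\chi=\cA\chi+\Delta_1,\qquad \dot z=f_0(z,\theta\omega_0+\cC\chi+\Delta_2,v,w)
\end{equation}
with $\|\chi(0)\|,\|z(0)\|\le\varrho$. Suppose that $\theta$ is $C^1$, that $\Delta=\col(\Delta_1,\Delta_2)$ is continuous, and that
\[
|\theta|\le\varrho,\qquad |\dot\theta|\le\varepsilon,\qquad \|\Delta\|\le E,\qquad \|\Delta(t)\|\le\varepsilon\ \text{ for }t\ge\varepsilon .
\]
Then $\|\chi\|,\|z\|\le\varrho_1$ on $[0,t_1)$. If $t_1=\infty$, then also
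\begin{equation}\label{eq:gain}
\asy{z-z^\star(\theta,v,w)}\le\kappa\big(\asy{\dot\theta}+\asy{\Delta}\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:safe}
Let Assumptions~\ref{as:exo}--\ref{as:mp} hold, and let $\cP$ be admissible. For every $\varrho>0$ there is a $\varrho$-safe law of length $n-1$. For types (A) and (B), it has void $\mu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Put $\varrho=2R$. Take the law from Lemma~\ref{lem:safe} and $\varrho_1$ from Lemma~\ref{lem:rob}. The filter in \eqref{eq:ctrl} gives $|\theta|\le R$, $|\dot\theta|\le2R\alpha$, $\theta\to s^\star$ and $\dot\theta\to0$. In particular, $\|\chi(0)\|\le\varrho$.

Let $x_e=x-\beta_\delta(\tilde x)$. In closed loop, $(\chi,z)$ satisfies \eqref{eq:pert}, where $\Delta$ is a linear function of $(\vartheta,\dot\theta,x_e)$. Hence, for some $\kappa_0\ge1$ fixed by the law and by $C$,
\begin{equation}\label{eq:Delta}
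\|\Delta\|\le\kappa_0\big(|\vartheta|+|\dot\theta|+\|x_e\|\big),\qquad |\vartheta-\hat\vartheta|\le\kappa_0\|x_e\|.
\end{equation}
Moreover,
\begin{equation}\label{eq:vt}
\dot\vartheta=-bK\vartheta+bK(\vartheta-\hat\vartheta)+\varphi,
\end{equation}
where $\varphi$ is $f_1+b\Psi\eta$ plus a fixed linear function of $(\chi,\Delta,\dot\theta)$. Let $0<\underline b\le b(w)\le\bar b$ on $\mathbb W$. We take $K,h\ge1$. All constants $\kappa$ below are independent of $K$, $h$, $y^r$ and the initial data.

The scaled observer errors $h^{n-k}(x_k-\tilde x_k)$ satisfy a linear system with input $\dot x_n$. Its matrix is $h$ times a fixed matrix whose eigenvalues all equal $-1$. Therefore
\begin{equation}\label{eq:obs}
\|x(t)-\tilde x(t)\|\le\kappa h^{n-1}e^{-ht/2}+\kappa\int_0^te^{-h(t-t')/2}|\dot x_n(t')|\,dt'.
\end{equation}

\textbf{Step 1.} \emph{Boundedness.} Let $E_0$ bound $|\vartheta(0)|$ over the allowed initial states. Let $[0,t_1)$ be the maximal interval on which the solution exists and
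\begin{equation}\label{eq:box}
\|\chi\|<\varrho_1+1,\qquad\|z\|<\varrho_1+1,\qquad|\vartheta|<E_0+2 .
\end{equation}
Choose $\delta$ so that \eqref{eq:box} and $|\theta|\le R$ imply $\|x\|\le\delta$. On $[0,t_1)$ we then have
\[
\|x_e\|\le\min\{2\sqrt n\,\delta,\ \|x-\tilde x\|\}.
\]
Take $\varepsilon$ from Lemma~\ref{lem:rob} for $E=\kappa_0(E_0+3+2\sqrt n\,\delta)$. Put $\varepsilon'=\varepsilon/(3\kappa_0)$ and $\alpha=\varepsilon'/(2R)$. Then $|\dot\theta|\le\varepsilon'$ and $\|\Delta\|\le E$ on $[0,t_1)$.

The vector $\eta'=\eta-Hx_n/b$ satisfies $\dot\eta'=M\eta'+(MHx_n-Hf_1)/b$, in which $u$ does not appear. So on $[0,t_1)$ we have $\|\eta\|\le\kappa$, $|\varphi|\le\kappa$ and $|\dot x_n|\le\kappa K$. By \eqref{eq:obs},
\[
\|x_e(t)\|\le\varepsilon_h:=\kappa h^{n-1}e^{-\sqrt h/2}+\kappa K/h\qquad\text{for }t\ge h^{-1/2}.
\]
Integrating \eqref{eq:vt} now gives
\begin{equation}\label{eq:vtb}
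|\vartheta(t)|\le E_0e^{-\underline bKt}+\frac{\kappa}{K}+\kappa_0\Big(\frac{2\sqrt n\,\delta\,\bar bK}{\sqrt h}+\varepsilon_h\Big).
\end{equation}
Take any $K$ with $E_0e^{-\underline bK\varepsilon}+\kappa/K\le\varepsilon'/2$. Then take any $h\ge\varepsilon^{-2}$ so large that the last term of \eqref{eq:vtb} is at most $\varepsilon'/2$. It follows that $|\vartheta|\le E_0+1$ on $[0,t_1)$, and that $|\vartheta|,\|x_e\|\le\varepsilon'$ for $t\ge\varepsilon$. By \eqref{eq:Delta}, Lemma~\ref{lem:rob} applies and gives $\|\chi\|,\|z\|\le\varrho_1$. Thus all states are bounded, and the solution stays away from the boundary of \eqref{eq:box}. Hence $t_1=\infty$.

\textbf{Step 2.} \emph{Convergence.} Let $\varpi=\asy{\vartheta}+\asy{x_e}$, which is finite. Evaluate $z^\star,u^\star,\eta^\star$ at $s^\star$, and put $x'=x-s^\star\eo$. Since $\cA$ is Hurwitz, \eqref{eq:gain} and \eqref{eq:Delta} give
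\[
\asy{\chi}+\asy{x'}+\asy{z-z^\star}\le\kappa\varpi .
\]
Consequently $\bar f=f_1(z,x,v,w)+bu^\star$ satisfies $\asy{\bar f}\le\kappa\varpi$. By \eqref{eq:im}, the vector $\tilde\eta=\eta-\eta^\star-Hx'_n/b$ obeys
\[
\dot{\tilde\eta}=M\tilde\eta+(MHx'_n-H\bar f)/b ,
\]
so $\asy{\eta-\eta^\star}\le\kappa\varpi$. Since $f_1+b\Psi\eta=\bar f+b\Psi(\eta-\eta^\star)$, we obtain $\asy{\varphi}\le\kappa\varpi$ and $\asy{\dot x_n}\le\kappa K\varpi$. Then \eqref{eq:obs} and \eqref{eq:vt} give
\[
\asy{x_e}\le\kappa K\varpi/h,\qquad \asy{\vartheta}\le\kappa\varpi/K+\kappa_0\asy{x_e}.
\]
Therefore $\varpi\le\kappa(1/K+K/h)\varpi$. In Step~1 we may take first $K$ and then $h$ so large that this factor is less than one. Then $\varpi=0$, so $x'\to0$ and $y\to s^\star$.
\end{proof}

\subsection{Counterexamples for All Other Couplings}

The next result concerns all input signals. It therefore applies to every controller, including centralized, time-varying and discontinuous ones that measure the full state and know $s^\star$.

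\begin{theorem}\label{th:neg}
Let $n$ and $C\ne0$ be such that $\cP$ is not admissible. Then there is an agent \eqref{eq:agent} with these $n$ and $C$ for which the following hold.
\begin{enumerate}
\item $f_1=0$, $b=1$, $\dim z\le5$, and $f_0$ is analytic and independent of $(v,w)$.
\item Assumptions~\ref{as:reg} and~\ref{as:mp} are satisfied.
\item There is a nonempty open set of initial states from which no locally integrable input gives a bounded solution on $[0,\infty)$.
\end{enumerate}
\end{theorem}

We use two elementary facts. First, suppose that $\dot z=-az+z^2\psi(t)$ and $z(0)>0$. Then $z$ stays positive and $\frac{d}{dt}(e^{-at}/z)=-e^{-at}\psi$. So, as long as $z$ exists,
\begin{equation}\label{eq:budget}
\int_0^te^{-at'}\psi(t')\,dt'<1/z(0).
\end{equation}
Second, a driving signal with little energy cannot quickly change the signals of lower degree.

\begin{lemma}\label{lem:inertia}
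Let $p$ be monic, $r\ne0$, and $\deg r<\deg p\le n-1$. There are a nonempty open set $\mathcal O\subset\RR^n$ and $\tau\in(0,1]$ such that, along every motion of the chain with $x(0)\in\mathcal O$,
\[
t\le\tau\ \text{ and }\ \int_0^tp[x]^2\,dt'\le\tau\quad\Longrightarrow\quad|r[x(t)]-1|<0.1 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal O$ be a nonempty bounded open set on which $|r[x]-1|<0.05$. The hypotheses give $\int_0^t|p[x]|\,dt'\le\tau$. By \eqref{eq:xi}, $\|\xi(t)-\xi(0)\|\le\kappa\tau$, with $\kappa$ independent of $\tau\le1$. Since $r[x]$ is a linear function of $\xi$, any sufficiently small $\tau$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
The subspace $\cP_0=\{p\in\cP:p(0)=0\}$ has codimension at most one in $\cP$. It is nonzero, since otherwise $\cP$ would be of type (A) or (C). Let $p$ be a monic element of $\cP_0$ of least degree. Note that $p[s\eo]=0$ for every $s$, and that every $q\in\cP$ gives a linear function $q[x]$ of $Cx$. Since $f_1=0$, we have $u^\star=0$ in all cases.

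\textbf{Case 1.} \emph{$\cP$ contains a monic $q$ with $\deg q>\deg p$.} Take
\[
\dot z=-z+z^2p[x]^2\big(1+q[x]^2\big).
\]
At every set point the zero dynamics are $\dot z=-z$. Apply Lemma~\ref{lem:inertia} with $(q,p)$ in place of $(p,r)$, and let $x(0)\in\mathcal O$ and $z(0)>4/\tau$. Suppose that the solution exists on $[0,1]$. Define $t_1\le\tau$ by $\int_0^{t_1}(1+q[x]^2)\,dt=\tau$. Then $p[x]>0.9$ on $[0,t_1]$, and \eqref{eq:budget} gives $1/z(0)>0.81\,e^{-1}\tau>\tau/4$. This is a contradiction.

\textbf{Case 2.} \emph{$p$ has a zero $\nu$ with $a=\operatorname{Re}\nu>0$.} Take
\[
\dot z=-az+z^2p[x]^2 .
\]
At every set point the zero dynamics are $\dot z=-az$. The complex signal $\phi=\big(p/(\lambda-\nu)\big)[x]$ satisfies $\dot\phi=\nu\phi+p[x]$. Along a bounded solution, $\phi(0)=-\int_0^\infty e^{-\nu t}p[x]\,dt$. If $z(0)>0$, the Cauchy--Schwarz inequality and \eqref{eq:budget} give $|\phi(0)|^2\le1/(az(0))$. So no bounded solution starts in the nonempty open set $az|\phi|^2>1$.

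\textbf{Case 3.} \emph{Neither of the above holds.} No element of $\cP$ has degree above $\deg p$, so the choice of $p$ gives $\cP_0=\spn\{p\}$. Since $p$ is weakly Hurwitz and $\cP$ is not of type (A), we have $\cP=\spn\{p,q\}$ with $q(0)\neq0$. After subtracting a multiple of $p$, we may assume $\deg q<\deg p$. Write
\[
\lambda q=\alpha_0p+r,\qquad \alpha_0\in\RR,\quad \deg r<\deg p .
\]
Then $r(0)=0$. Also $r\neq0$, since otherwise $\cP$ would be of type (B). With $\ell=1+z_5^2$ and $m_1=\ell^2(z_2-z_3)$, take
\begin{equation}\label{eq:diff}
\begin{aligned}
\dot z_1&=-z_1+z_1^2\,p[x]^2, &\qquad \dot z_2&=-z_2+q[x],\\
\dot z_3&=-z_2+z_4+2\ell(z_2-z_3), & \dot z_4&=\alpha_0p[x]+m_1,\\
\dot z_5&=\frac1{100}\Big(-z_5+\frac{m_1^2}{1+m_1^2}\,z_5^3\Big).
\end{aligned}
\end{equation}
The state $z_1$ forces $p[x]$ to be small. The states $z_3,z_4$ form a differentiator of gain $\ell$, whose output $m_1$ estimates $r[x]$. A nonzero estimate drives the gain upward.

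Put $m_2=\ell(q[x]-z_4)-m_1$ and $m=\col(m_1,m_2)$. We have
\[
\tfrac{d}{dt}(z_2-z_3)=q[x]-z_4-2\ell(z_2-z_3),\qquad \tfrac{d}{dt}(q[x]-z_4)=r[x]-m_1 .
\]
It follows that
\begin{equation}\label{eq:m}
\dot m=\ell\Big(Jm+\frac{\dot\ell}{\ell^2}\Lambda m+\col(0,r[x])\Big),\qquad
J=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\quad\Lambda=\begin{bmatrix}2&0\\-1&1\end{bmatrix}.
\end{equation}
Here $|\dot\ell|/\ell^2\le1/50$, $\|\Lambda\|<5/2$ and $m^{\mathrm T}Jm\le-\|m\|^2/2$. So the symmetric part of $J+(\dot\ell/\ell^2)\Lambda$ is at most $-0.45I$.

\emph{The zero dynamics.} Let $x\equiv s\eo$, so that $p[x]=r[x]=0$. The point $z^\star=q(0)s\col(0,1,1,1,0)$ is an equilibrium. By \eqref{eq:m}, $\frac{d}{dt}\|m\|^2\le-0.9\,\ell\|m\|^2$. Hence
\[
\|m(t)\|\le e^{-0.45t}\|m(0)\|,\qquad\int_0^t\ell m_1^2\,dt'\le\|m(0)\|^2/0.9 .
\]
The last equation of \eqref{eq:diff} then gives
\[
|z_5(t)|\le|z_5(0)|\exp\big(\|m(0)\|^2/90-t/100\big).
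\]
Both $z_1$ and $z_2-q(0)s$ decay like $e^{-t}$, while $|z_2-z_3|\le|m_1|$ and $|q(0)s-z_4|\le|m_1|+|m_2|$. On bounded sets, $\|m(0)\|\le\kappa\|z(0)-z^\star\|$. This proves Assumptions~\ref{as:reg} and~\ref{as:mp}.

\emph{Escape.} Take $\mathcal O$ and $\tau$ from Lemma~\ref{lem:inertia}, and put $\bar m=m-\col(1,1)$. The conditions
\[
x\in\mathcal O,\qquad z_1>3/\tau,\qquad z_5^2>500/\tau,\qquad\|\bar m\|<1/2
\]
define an open set. It is nonempty because $z_3$ and $z_4$ can give $m$ any value. Suppose that a solution starting there exists on $[0,1]$. By \eqref{eq:budget}, $\int_0^1p[x]^2\,dt<\tau$, so $|r[x]-1|<0.1$ on $[0,\tau]$. Since $J\col(1,1)=\col(0,-1)$ and $\Lambda\col(1,1)=\col(2,0)$, equation \eqref{eq:m} gives
\[
\bar m^{\mathrm T}\dot{\bar m}\le\ell\,\|\bar m\|\big(-0.45\|\bar m\|+0.04+0.1\big)\qquad\text{on }[0,\tau].
\]
The right side is negative when $\|\bar m\|=1/2$. So $m_1>1/2$ and $m_1^2/(1+m_1^2)>1/5$ on $[0,\tau]$. The variable $Z=z_5^2$ starts above $500$, and
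\[
\dot Z\ge\tfrac1{50}\big(-Z+Z^2/5\big)\ge Z^2/500\qquad\text{whenever }Z\ge10.
\]
It therefore escapes no later than $500/Z(0)<\tau$. This is a contradiction.
\end{proof}

The two theorems combine into the main result.

\begin{theorem}\label{th:main}
Fix the integers $n_i$ and the matrices $C_i\ne0$, and let Assumptions~\ref{as:net} and~\ref{as:exo} hold. The following statements are equivalent.
\begin{enumerate}
\item Problem~\ref{prob} is solvable for every $R>|s^\star|$ and all agents \eqref{eq:agent} with these $n_i,C_i$ that satisfy Assumptions~\ref{as:reg} and~\ref{as:mp}.
\item Every coupling space $\cP_i$ is admissible.
\end{enumerate}
When they hold, the problem is solved by \eqref{eq:coord} and \eqref{eq:ctrl}.
\end{theorem}

\begin{proof}
If 2) holds, apply Theorem~\ref{th:pos} to each agent with the signal $y_i^r$ of \eqref{eq:coord}. If some $\cP_i$ is not admissible, place the agent of Theorem~\ref{th:neg} at node $i$. Give the other agents $\dot z_j=-z_j$, $f_{j1}=0$ and $b_j=1$. Problem~\ref{prob} is then unsolvable once the ball of radius $R$ meets the open set of that theorem.
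\end{proof}

\begin{remark}
Suppose that $C$ selects a nonempty set of the signals $y,\dot y,\dots,y^{(n-1)}$. The coupling is then admissible exactly when this set has one element or equals $\{y,\dot y\}$. For $n\le2$, every coupling space is admissible. The condition concerns the whole agent class, so a particular agent with an inadmissible coupling may still be controlled successfully.
\end{remark}

\begin{remark}\label{rem:target}
In Cases 1 and 2, the property $p(0)=0$ was used only to check the assumptions at $s\ne0$. Suppose that $s^\star=0$ and that the assumptions are imposed only there. Then Case~1 gives a counterexample whenever $\dim\cP\ge2$, and Case~2 gives one for type (C). Only the classical type (A) remains. Thus types (B) and (C) are exactly what is gained from stability at every set point.
\end{remark}

\begin{remark}
In all three counterexamples, $f_0(z,s\omega_0)$ is a function of $z$ plus a function of $s$. The error dynamics in \cite[Assumption~6]{ZLWJ} are then independent of the reference value. Asking for a Lyapunov function common to all reference values, as that assumption does, would not exclude these examples.
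\end{remark}

\section{An Example}\label{sec:ex}

Table~\ref{tab} applies Theorem~\ref{th:main} to several couplings of relative degree three.

\begin{table}[h]
\centering
\caption{Some couplings for $n=3$}\label{tab}
\begin{tabular}{lll}
\hline
Driving signals & Basis of $\cP$ & Solvable for all agents\\
\hline
$\ddot y$ & $\lambda^2$ & yes, type (A)\\
$y,\ \dot y$ & $1,\ \lambda$ & yes, type (B)\\
$\dot y+y,\ \ddot y+\dot y$ & $\lambda+1,\ \lambda^2+\lambda$ & yes, type (B)\\
$\ddot y-3\dot y+2y$ & $(\lambda-1)(\lambda-2)$ & yes, type (C)\\
$\dot y,\ \ddot y$ & $\lambda,\ \lambda^2$ & no, Case 1\\
$\ddot y-\dot y$ & $\lambda(\lambda-1)$ & no, Case 2\\
$y,\ \ddot y$ & $1,\ \lambda^2$ & no, Case 3\\
\hline
\end{tabular}
\end{table}

Admissibility does not mean that convergence can be made fast. Consider the agent
\[
\dot z=-z+x_1^2+z^2x_2^2,\qquad\dot x_1=x_2,\qquad\dot x_2=w_1zx_1+w_2x_2^3+v_1+b(w)u .
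\]
Here $z^\star=s^2$ and $u^\star=-(w_1s^3+v_1)/b(w)$, and the zero dynamics are $\dot{\bar z}=-\bar z$. The coupling is of type (B) with $q=1$. By Appendix~\ref{app:safe}, the controller \eqref{eq:ctrl} works with $\vartheta=x_2+\gamma(x_1-\theta)$ and a small $\gamma>0$.

Let $z(0)>0$. Then $z$ stays positive and $\frac{d}{dt}(e^{-t}/z)\le-e^{-t}\dot y^2$, so \eqref{eq:budget} holds with $a=1$ and $\psi=\dot y^2$. The Cauchy--Schwarz inequality gives $|y(t)-y(0)|^2\le(e^t-1)/z(0)$. Hence every input needs a time of at least
\[
\ln\big(1+z(0)D^2\big)
\]
to move the output through a distance $D$.

The same estimate shows why $\gamma$ is small. The motion $\dot y=-\gamma(y-s^\star)$ with $|y(0)-s^\star|=D$ has $\int_0^\infty e^{-t}\dot y^2dt=\gamma^2D^2/(1+2\gamma)$. It makes $z$ escape if this exceeds $1/z(0)$. When $z(0)$ and $D$ are of order $R$, this motion is therefore safe only for $\gamma=O(R^{-3/2})$. In the design of \cite{ZLWJ}, the corresponding coefficient is taken large.

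\section{Conclusion}\label{sec:con}

For agents that are minimum phase at every set point, we have found all linear couplings to the internal dynamics under which semi-global DOOC is always solvable. Saturated linear tracking controllers handle each of them. For every other coupling, some agent cannot be kept bounded by any input. The gains are shown to exist but are not estimated. It remains open whether, for type (C), a saturated linear time-invariant controller can have an order independent of $R$.

\appendices

\section{Proof of Lemma~\ref{lem:rob}}

\textbf{Step 1.} \emph{A local estimate.} This step is a version of the standard argument for slowly varying inputs \cite{KK}. Let
\[
J(s,v,w)=\frac{\partial f_0}{\partial z}\big(z^\star(s,v,w),s\omega_0,v,w\big),
\]
and let $\Phi_s(t)$ be the transition matrix of $J(s,v(t),w)$ from time zero. Linearizing the estimate of Assumption~\ref{as:mp} at $\bar z(0)=0$ shows that $\Phi_s(t)\to0$, uniformly in $(v(0),w)$. So each $s_0$ has a time at which $\|\Phi_s\|\le1/2$ for all $s$ near $s_0$ and all $(v(0),w)$. Since $\mathbb V$ is invariant, this bound can be iterated, and it gives uniform exponential decay near $s_0$. A finite cover of $[-\varrho,\varrho]$ then gives one $T_0$ with $\|\Phi_s(T_0)\|\le1/4$ for all $|s|\le\varrho$ and all $(v(0),w)$.

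Now let $\dot z=f_0(z,\omega,v,w)$ and $|\theta|\le\varrho$. Put
\[
\bar z=z-z^\star(\theta,v,w),\qquad\pi=|\dot\theta|+\|\omega-\theta\omega_0\|.
\]
While $\|\bar z\|,\pi\le1$, Assumption~\ref{as:reg} and the mean value formula give
\[
\dot{\bar z}=\hat J(t)\bar z+\hat f(t),\qquad\|\hat J-J(\theta,v,w)\|\le\kappa\|\bar z\|,\qquad\|\hat f\|\le\kappa\pi .
\]
Suppose that $\|\bar z\|,\pi\le r_1\le1$ on an interval $[t',t'+T_0]$. There $\hat J$ differs from $J(\theta(t'),v,w)$ by at most $\kappa r_1$. For small $r_1$, its transition matrix over this interval therefore has norm at most $1/2$. Hence, for some $a>0$ and as long as $\|\bar z\|,\pi\le r_1$,
\begin{equation}\label{eq:loc}
\|\bar z(t)\|\le\kappa e^{-a(t-t_0)}\|\bar z(t_0)\|+\kappa\int_{t_0}^te^{-a(t-t')}\pi(t')\,dt'.
\end{equation}
Choose $r_0\in(0,r_1)$ with $\kappa(1+1/a)r_0<r_1$. If $\|\bar z(t_0)\|\le r_0$ and $\pi\le r_0$ from $t_0$ on, then $\|\bar z\|<r_1$ and \eqref{eq:loc} hold from $t_0$ on.

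\textbf{Step 2.} \emph{The unperturbed solutions.} The data in Definition~\ref{def:safe} form a compact set, and $\pi=\|\cC\chi\|$ decays exponentially, uniformly over it. Each solution of \eqref{eq:nom} has $\|\bar z\|<r_0$ at some time after which $\pi\le r_0$ for all data. The same then holds for nearby data. A finite cover and \eqref{eq:loc} give $T\ge1$ such that $\|\bar z\|,\|\cC\chi\|\le r_0/2$ for $t\ge T$ and all data. By continuous dependence, these solutions are also uniformly bounded on $[0,T]$. Let $\varrho_1-1$ be a bound for their components $\chi$ and $z$, and for $z^\star$ on $[-\varrho,\varrho]\times\mathbb V\times\mathbb W$. This number does not depend on $E$.

\textbf{Step 3.} \emph{Comparison.} Compare a solution of \eqref{eq:pert} with the solution $(\chi^0,z^0)$ of \eqref{eq:nom} that has the same initial data and $s=\theta(0)$. Since $\cA$ is Hurwitz, $\|\chi-\chi^0\|\le\kappa(E+1)\varepsilon$ at all times. On $[0,T]$, the second arguments of $f_0$ in the two systems are bounded independently of $\varepsilon\le1$, and their difference has $L^1$ norm $O(\varepsilon)$. Gronwall's inequality gives $\|z-z^0\|=O(\varepsilon)$ on $[0,T]\cap[0,t_1)$, with a constant that may depend on $E$.

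For small $\varepsilon$, both differences are at most one. If $t_1>T$, we also get $\|\bar z(T)\|\le r_0$ and $\pi\le r_0$ for $t\ge T$. Step~1 then gives the bound $\varrho_1$ for all later times. Finally, \eqref{eq:gain} follows from \eqref{eq:loc} and $\asy{\chi}\le\kappa\asy{\Delta}$. \qed

\section{Proof of Lemma~\ref{lem:safe}}\label{app:safe}

Normalize the polynomials in Definition~\ref{def:adm} to be monic, and put $p=\lambda q$ for type (B). Then $\deg p=d$ in all cases. With $\xi=\col(\bar x_1,\dots,\bar x_d)$ and $\sigma=p[\bar x]$, we have $\dot\xi=A_p\xi+B\sigma$. Prescribing $\sigma$ as a linear function of $(\mu,\xi)$ is the same as prescribing $\bar x_{d+1}$. We first construct a safe law of length $d$, and then lengthen it.

We use the following consequence of Lemma~\ref{lem:rob} for the void pair.
\begin{itemize}
\item[$(*)$] For every $\varrho'>0$ there is $\varepsilon>0$ with this property. Suppose that $\|z(0)\|\le\varrho'$ and $|\theta|\le\varrho'$, and that $|\dot\theta|$ and $\|\omega-\theta\omega_0\|$ are at most $\varepsilon$ and tend to zero. Then the solution of $\dot z=f_0(z,\omega,v,w)$ exists on $[0,\infty)$, and $z-z^\star(\theta,v,w)\to0$.
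\end{itemize}
Below, $\omega=s\omega_0+C\bar x$, and the constants $\kappa$ are independent of the small parameter $\gamma$.

\emph{Type (A).} Here $C\bar x$ is a fixed vector times $\sigma$. Take $\sigma=G_0\xi$ with $G_0$ from Lemma~\ref{lem:low}, or $\sigma=0$ if $d=0$. Then $|\sigma|\le\gamma\varrho$ and $\sigma\to0$. For small $\gamma$, safety follows from $(*)$ with $\theta\equiv s$. This is the classical low-gain design.

\emph{Type (B).} Put $\rho=q[\bar x]$, so that $\dot\rho=\sigma$. There are fixed vectors $\omega_1,\omega_2$ with $C\bar x=\rho\,\omega_1+\sigma\omega_2$. Taking $\bar x=\eo$ gives $\omega_0=q(0)\omega_1$. Therefore
\begin{equation}\label{eq:moving}
\omega=\theta\omega_0+\sigma\omega_2,\qquad\text{where }\ \theta=s+\rho/q(0),\quad\dot\theta=\sigma/q(0).
\end{equation}
The signal $\rho$ thus acts as a moving set point. It need not be small, but it must stay bounded while $\sigma$ is made small.

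Let $\xi'=\col(\bar x_1,\dots,\bar x_{d-1})$, so that $\dot\xi'=A_q\xi'+B\rho$. Take $G_0$ from Lemma~\ref{lem:low} for $q$, and put $\hat A=A_q+BG_0$. Since $q(0)\ne0$ and $\|G_0\|\le\gamma$, both $\hat A$ and $\hat A^{-1}$ stay bounded as $\gamma\to0$. With $\phi=\rho-G_0\xi'$, choose the law
\[
\sigma=G_0(A_q\xi'+B\rho)-\gamma\phi .
\]
For $q=1$, the vector $\xi'$ is void and this reads $\bar x_2=-\gamma\bar x_1$. The law gives $\dot\phi=-\gamma\phi$ and $\dot\xi'=\hat A\xi'+B\phi$, so its matrix is Hurwitz. The vector $\psi=\xi'+\hat A^{-1}B\phi$ satisfies
\[
\dot\psi=\hat A\psi+\hat A^{-1}B\dot\phi,\qquad
\rho=G_0\psi+(1-G_0\hat A^{-1}B)\phi,\qquad
\sigma=G_0\hat A\psi-\gamma\phi .
\]
We have $\|G_0e^{\hat At}\|\le\gamma$, $\|G_0\hat Ae^{\hat At}\|\le\gamma\|\hat A\|$ and $\int_0^\infty|\dot\phi|\,dt=|\phi(0)|$. Variation of constants gives $|G_0\psi|+|G_0\hat A\psi|\le\kappa\gamma\varrho$. Hence $|\rho|\le\kappa\varrho$ and $|\sigma|\le\kappa\gamma\varrho$.

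So the signal $\theta$ in \eqref{eq:moving} is bounded by some $\varrho'\ge\varrho$ that is independent of $\gamma$. For small $\gamma$, statement $(*)$ applies. Since $\theta\to s$, the law is $\varrho$-safe.

\emph{Type (C).} Here
\[
\omega=\big(s+\sigma/p(0)\big)\omega_0 ,
\]
so every constant value of $\sigma$ corresponds to a set point. By Assumption~\ref{as:mp}, $z$ cannot escape while $\sigma$ is a step function, however large the steps are. We steer $\xi$ to zero by such a function, and then imitate this motion with a linear compensator.

The pair $(A_p,B)$ is controllable, and step functions are dense in $L^1[0,1]$. Hence there is a row-valued step function $U$, vanishing for $t\ge1$, such that $\sigma^0=U(t)\xi(0)$ steers every $\xi(0)$ to zero at time one. Write $\xi^0=\Xi(t)\xi(0)$ for the resulting state. The corresponding solutions $z^0$ exist on $[0,1]$. By compactness of the data, $\|z^0\|\le\varrho'-1$ there for some $\varrho'\ge\varrho$.

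Fix $G_0$ with $A_p+BG_0$ Hurwitz. The row $Q^0=U-G_0\Xi$ is piecewise continuous and vanishes for $t\ge1$, and $\sigma^0=G_0\xi^0+Q^0(t)\xi(0)$. For each $\gamma\in(0,1)$ there is a finite sum $Q(t)=\sum_{j=1}^lQ_je^{-jt}$ with
\[
\sup\|Q\|\le\sup\|Q^0\|+1,\qquad\int_0^1\|Q-Q^0\|\,dt\le\gamma,\qquad\sup_{t\ge1}\|Q(t)\|\le\gamma .
\]
To obtain it, first remove the jumps of $Q^0$ by linear interpolation on short subintervals of $[0,1]$. Then apply the Weierstrass theorem in the variable $e^{-t}$.

We realize $Q$ in the manner of the Youla parametrization. For $j=1,\dots,l$, put $\psi_j=(\gamma/l)\mu_j+Q_j\xi$, and choose the law
\[
\sigma=G_0\xi+\sum_{k}\psi_k,\qquad
\dot\mu_j=-\frac l\gamma\Big(j\psi_j+Q_j(A_p+BG_0)\xi+Q_jB\sum_k\psi_k\Big).
\]
Then $\dot\psi_j=-j\psi_j$, so the matrix of the law is Hurwitz. Also,
\[
\big|\sigma(t)-G_0\xi(t)-Q(t)\xi(0)\big|=\frac\gamma l\Big|\sum_j\mu_j(0)e^{-jt}\Big|\le\gamma\varrho .
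\]
It follows that $\sup_t\|\xi-\xi^0\|\le\kappa\gamma\varrho$. As $\gamma\to0$, the signal $\sigma$ therefore stays uniformly bounded, tends to $\sigma^0$ in $L^1[0,1]$, and tends to zero uniformly on $[1,\infty)$. All of this is uniform in the data. For small $\gamma$, Gronwall's inequality shows that $z$ exists on $[0,1]$ and $\|z(1)\|\le\varrho'$. Statement $(*)$, applied from time one with $\theta\equiv s$, shows that the law is $\varrho$-safe.

\emph{From length $d$ to length $n-1$.} Write the law just obtained as $\dot\mu=F\chi$, $\bar x_{d+1}=G\chi$, and suppose that $k=n-1-d\ge1$. Keep the equation for $\mu$, and put $\phi=\bar x_{d+1}-G\chi$. For $j\le k$, the derivative $\phi^{(j)}$ along the chain equals $\bar x_{d+1+j}$ plus a fixed linear function of $\mu,\bar x_1,\dots,\bar x_{d+j}$. So, for $g\ge1$, the equation
\[
(d/dt+g)^k\phi=0
\]
can be solved for $\bar x_n$, and it defines a law of length $n-1$. In the coordinates $(\chi,\phi,\dots,\phi^{(k-1)})$, which do not depend on $g$, this law is a cascade of two Hurwitz systems. For initial states of norm at most $\varrho$,
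\[
|\phi(t)|=e^{-gt}\Big|\sum_{j<k}\frac{t^j}{j!}\big((d/dt+g)^j\phi\big)(0)\Big|\le\kappa\varrho\,e^{-gt/2},
\]
with $\kappa$ independent of $g$. The pair $(\chi,z)$ now satisfies \eqref{eq:pert} for the law of length $d$, with $\theta\equiv s$ and with $\Delta$ equal to a fixed vector times $\phi$. Thus $\Delta$ has a bound $E$ that is independent of $g$. For large $g$, we also have $\|\Delta(t)\|\le\varepsilon$ for $t\ge\varepsilon$. Since $\Delta\to0$, Lemma~\ref{lem:rob} shows that the longer law is $\varrho$-safe. \qed

\begin{thebibliography}{99}

\bibitem{ZLWJ} J. Zhang, L. Liu, X. Wang, and H. Ji, ``Distributed optimal output consensus of uncertain nonlinear multi-agent systems over unbalanced directed networks via output feedback,'' arXiv:2111.08482, 2021.

\bibitem{TDH} Y. Tang, Z. Deng, and Y. Hong, ``Optimal output consensus of high-order multi-agent systems with embedded technique,'' arXiv:1704.04652, 2017.

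\bibitem{TW} Y. Tang and X. Wang, ``Optimal output consensus for nonlinear multi-agent systems with both static and dynamic uncertainties,'' arXiv:2001.00715, 2020.

\bibitem{He} W. He, L. Wang, J. Fang, Z. Wu, and H. Su, ``Optimal steady-state regulation of nonlinear systems: A feedback optimization approach,'' arXiv:2610.34360, 2026.

\bibitem{Sus} H. J. Sussmann, ``Limitations on the stabilizability of globally minimum phase systems,'' \emph{IEEE Trans. Autom. Control}, vol.~35, 1990.

\bibitem{SK} H. J. Sussmann and P. V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.

\bibitem{Teel} A. R. Teel, ``Semi-global stabilization of minimum phase nonlinear systems in special normal forms,'' \emph{Syst. Control Lett.}, vol.~19, 1992.

\bibitem{LS95} Z. Lin and A. Saberi, ``Robust semiglobal stabilization of minimum-phase input-output linearizable systems via partial state and output feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.

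\bibitem{LinBook} Z. Lin, \emph{Low Gain Feedback}. London: Springer, 1999.

\bibitem{Lin19} Z. Lin, ``A further result on semi-global stabilization of minimum-phase input--output linearizable nonlinear systems by linear partial state feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019, doi:10.1109/TAC.2018.2879959.

\bibitem{BM} J. H. Braslavsky and R. H. Middleton, ``Global and semi-global stabilizability in certain cascade nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~41, 1996.

\bibitem{SAT} R. Sepulchre, M. Arcak, and A. R. Teel, ``Trading the stability of finite zeros for global stabilization of nonlinear cascade systems,'' \emph{IEEE Trans. Autom. Control}, vol.~47, 2002.

\bibitem{LS93} Z. Lin and A. Saberi, ``Semi-global exponential stabilization of linear systems subject to `input saturation' via linear feedbacks,'' \emph{Syst. Control Lett.}, vol.~21, 1993.

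\bibitem{Huang} J. Huang, \emph{Nonlinear Output Regulation: Theory and Applications}. Philadelphia: SIAM, 2004.

\bibitem{EK} F. Esfandiari and H. K. Khalil, ``Output feedback stabilization of fully linearizable systems,'' \emph{Int. J. Control}, vol.~56, 1992.

\bibitem{TP} A. R. Teel and L. Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~33, 1995.

\bibitem{KK} H. K. Khalil and P. V. Kokotovi\'c, ``On stability properties of nonlinear systems with slowly varying inputs,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.

\end{thebibliography}

\end{document}
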